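# A Short Direct Proof of Full Abstraction for Symbolic Environmental Bisimulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koutavas, Lin and Tzevelekos showed that symbolic environmental bisimilarity coincides with contextual equivalence on closed expressions of $\lambda^{\mathsf{imp}}$, a simply typed call-by-value language with recursion, integer equality and local higher-order state. We give a short, self-contained proof of this theorem and of its preorder version. For soundness, we run the transition system against itself and read the result back as an ordinary reduction. For completeness, a recursion on a trace builds a context that tests for that trace, and one induction verifies it. The two halves are independent, and neither uses a game model or an up-to technique.

**Keywords:** Contextual equivalence · full abstraction · symbolic bisimulation · operational game semantics · local state.

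## 1 Introduction

Two expressions are contextually equivalent when no program that uses them can tell them apart. The definition ranges over all programs, so verification tools replace it with a description of how an expression interacts with its surroundings. The equivalence checker Hobbit of Koutavas, Lin and Tzevelekos [6] uses a labelled transition system (LTS) in which functions supplied by the context are just names. Its foundation is the theorem that bisimilarity in this LTS is exactly contextual equivalence [6, Thm. 8].

Two arguments for the theorem are offered in [6]. One reduces it to Laird's full abstraction theorem for complete traces [7], which then carries the difficulty. The other obtains soundness from the theory of bisimulation enhancements, through a long case analysis for an "up to fold" technique. It obtains completeness from a definability theorem for composed configurations.

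In this paper we prove the theorem from the definitions (Sec. 3 and 4). Determinacy turns bisimilarity into equality of complete traces. Soundness (Sec. 5) then follows from a context lemma and a read-back lemma, in which a single equation on stacks handles calls and returns in both directions.

The main simplification is in completeness (Sec. 6). We replace every abstract name by a *one-shot stub*, a function that takes its code out of a cell and leaves a diverging function behind. We send returns through such stubs as well. Every move of the tested expression is then a call to a stub, and the context tests for a move by filling one cell. This can be verified directly on the reduction semantics, with no composition theorem and no matching of calls with returns.

**Related work.** The LTS is that of [6], and builds on Laird's trace semantics [7] and the ultimate patterns of Lassen and Levy [8]. Biernacki, Lenglet and Polesiuk [1] prove soundness and completeness of a closely related bisimilarity. The proofs nearest to ours are those of operational game semantics, notably by Jaber and Tzevelekos [4] and Jaber and Murawski [3]; a recent instance is [10].

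Our soundness proof is a reduced form of their composition argument. Its interleaving of stacks and unfolding of names also appear in [6, App. F]. Excluding endless exchanges by the age of names is a known idea, studied in general by Borthelle et al. [2], and the context lemma is a case of the CIU theorem of Mason and Talcott [9]. Defining a trace by functions that forward to mutable cells is also an established device, used by Jeffrey and Rathke [5] and in [3]. Our contribution is the form of the test, its direct verification, and the resulting short proof (cf. Sec. 7). No result of these papers is assumed.

## 2 High-Level Intuitions

An expression, the *proponent*, exchanges calls and returns with its context, the *opponent*. Functions never cross the boundary: the proponent sends indices $i$ in their place, and the opponent sends names $\alpha$. We underline opponent moves.

*Example 1.* The expression $N=\lambda f.\,f();0$ has the trace
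$$\mathsf{ret}([\cdot]_1)\quad \underline{\mathsf{app}}(1,\alpha)\quad \mathsf{app}(\alpha,())\quad \underline{\mathsf{ret}}(())\quad \mathsf{ret}(0).$$
Control passes to the context at three *ports*: the first return ($r_1$), the call to $\alpha$, and the last return ($r_2$). Give each port $q$ a cell $l_q$, initially holding a diverging function. Its stub $\hat q$ reads the cell, resets it, and calls what it read. With $x_0$ bound to a thunk of the tested expression, the test is
$$
\begin{array}{l}
l_{r_1}:=\big(\lambda x_1.\\
\qquad l_\alpha:=\big(\lambda().\ \ l_{r_2}:=(\lambda 0.\,());\ \ ()\big);\\
\qquad \hat r_2\,(x_1\,\hat\alpha)\big);\\
\hat r_1\,(x_0\,())
\end{array}
$$
where $\lambda 0.()$ diverges on nonzero arguments. Whenever the tested expression runs, exactly one cell is filled. Thus $N$ passes, whereas $\lambda f.\,0$ reaches $\hat r_2$ too early and $\lambda f.\,f();f();0$ reaches $\hat\alpha$ once too often.

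For soundness, observe that an evaluation context with a store is itself a configuration of the LTS. A terminating program therefore splits into two runs that exchange moves. The run of the context depends only on those moves, so we may replace the other run by any run with the same trace.

## 3 Language and Semantics

The syntax of $\lambda^{\mathsf{imp}}$, extended with abstract names $\alpha$ of function type, is:
$$
\begin{array}{rcl}
T,U&::=&\mathsf{bool}\mid\mathsf{int}\mid\mathsf{unit}\mid T\to T\mid T_1*\dots*T_n\\
v,w&::=&c\mid x\mid \mathsf{fix}f(x).e\mid(\vec v)\mid\alpha\\
e&::=&v\mid(\vec e)\mid op(\vec e)\mid e\,e\mid \mathsf{if}\ e\ \mathsf{then}\ e\ \mathsf{else}\ e\mid\mathsf{let}\,(\vec x)=e\ \mathsf{in}\ e\\
&&\mid\ \mathsf{ref}\ l=e\ \mathsf{in}\ e\mid\ !l\mid l:=e\\
E,F&::=&[\cdot]\mid(\vec v,E,\vec e)\mid op(\vec v,E,\vec e)\mid E\,e\mid v\,E\mid \mathsf{if}\ E\ \mathsf{then}\ e\ \mathsf{else}\ e\\
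&&\mid\ \mathsf{let}\,(\vec x)=E\ \mathsf{in}\ e\mid\mathsf{ref}\ l=E\ \mathsf{in}\ e\mid l:=E
\end{array}
$$
All phrases are simply typed and carry their types, which we usually omit. Locations $l$ may hold values of any type but are not values themselves. Operations are partial functions from constants to constants and include equality of integers, as in [6]. We use the usual abbreviations $\lambda x.e$, $\ \mathsf{let}\ x=e\ \mathsf{in}\ e'$ and $e;e'$. At each function type we put $\mathsf{off}=\mathsf{fix}f(x).f\,x$. We write $\vdash e:T$ when $e$ has type $T$ and has no free variables, free locations or abstract names.

A *state* $\langle s;e\rangle$ consists of a store $s$, which is a finite map from locations to values, and an expression. It has no free variables, and its free locations lie in $\mathrm{dom}(s)$. Reduction is the closure of the following rules under evaluation contexts:
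$$
\begin{array}{rcll}
\langle s;op(\vec c)\rangle&\to&\langle s;c\rangle&\text{if } op \text{ maps }\vec c\text{ to }c\\
\langle s;(\mathsf{fix}f(x).e)\,v\rangle&\to&\langle s;e[v/x][\mathsf{fix}f(x).e/f]\rangle\\
\langle s;\mathsf{let}\,(\vec x)=(\vec v)\ \mathsf{in}\ e\rangle&\to&\langle s;e[\vec v/\vec x]\rangle\\
\langle s;\mathsf{if}\ c\ \mathsf{then}\ e_{\mathsf{tt}}\ \mathsf{else}\ e_{\mathsf{ff}}\rangle&\to&\langle s;e_c\rangle\\
\langle s;\mathsf{ref}\ l=v\ \mathsf{in}\ e\rangle&\to&\langle s[l\mapsto v];e\rangle&\text{if }l\notin\mathrm{dom}(s)\\
\langle s;!l\rangle&\to&\langle s;s(l)\rangle\\
\langle s;l:=v\rangle&\to&\langle s[l\mapsto v];()\rangle
\end{array}
$$
Reduction preserves types. We identify states that differ by a renaming of locations, so it is also deterministic. We write $\langle s;e\rangle{\Downarrow}$ when it reaches a value. An *error* is a state $\langle s;E[op(\vec c)]\rangle$ with $op(\vec c)$ undefined.

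A *context* $D$ is an expression with any number of occurrences of a typed hole $\bullet$, and $D[e]$ fills all of them with $e$.

**Definition 2 (Contextual Equivalence).** Let $\vdash e_1:T$ and $\vdash e_2:T$. We write $e_1\le e_2$ if $\langle\cdot;D[e_1]\rangle{\Downarrow}$ implies $\langle\cdot;D[e_2]\rangle{\Downarrow}$ for every $D$ with $\vdash D[e_1]:\mathsf{unit}$ and $\vdash D[e_2]:\mathsf{unit}$. We write $e_1\equiv e_2$ if $e_1\le e_2$ and $e_2\le e_1$.

*Remark 3.* In [6], the initialiser of a $\mathsf{ref}$ is a value in expressions, but may be a hole in contexts. We allow any initialiser. This leaves the reductions of the expressions of [6] unchanged. We prove soundness for the larger class of contexts, and our completeness proof uses only contexts of [6], so the theorem holds for either class.

**Lemma 4.**

1. *A state that cannot reduce is an error, or its expression is a value or has the form $E[\alpha\,v]$.*
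2. *Let $\theta$ replace abstract names by $\mathsf{fix}$-abstractions of the same types without free variables, and let $S=\langle s\theta,s_0;F[e\theta]\rangle$ be a state. If $\langle s;e\rangle\to\langle s';e'\rangle$, then $S\to\langle s'\theta,s_0;F[e'\theta]\rangle$. If $\langle s;e\rangle$ is an error, so is $S$.*

*Proof.* Part 1 is by induction on the expression, since a value of base, product or function type is respectively a constant, a tuple, or an abstraction or name. For part 2, $\theta$ preserves values, evaluation contexts and instances of each rule, and evaluation contexts compose. A new location is chosen outside $\mathrm{dom}(s_0)$. ∎

## 4 The Symbolic LTS and Its Complete Traces

Proponent and opponent communicate by *patterns* $P$ and *abstract values* $a$ respectively:
$$P::=c\mid[\cdot]_{i,T\to U}\mid(\vec P)\qquad\qquad a::=c\mid\alpha\mid(\vec a).$$
The indices $i\in\mathbb N$ in a pattern are distinct, as are the names $\mathsf{an}(a)$ in an abstract value. An *environment* $\Gamma$ is a finite map from indices to values of function type. The value $P[\Gamma]$ is obtained by filling each hole $i$ with $\Gamma(i)$; this notation presumes that $\mathrm{dom}(\Gamma)$ is the set of indices of $P$. A comma between environments or stores denotes disjoint union.

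A *configuration* is a proponent configuration $\langle A;\Gamma;K;s;e\rangle$, an opponent configuration $\langle A;\Gamma;K;s;\cdot\rangle$, or $\langle\bot\rangle$. Here $K$ is a stack of evaluation contexts, called *frames*, and $A$ is a finite set containing all abstract names in the configuration. Like states, configurations are closed and taken up to renaming of locations, which never occur in labels.

Write $w\,v\succ e$ if either $w$ is a name and $e=w\,v$, or $w$ is an abstraction and $e$ is the $\beta$-reduct of $w\,v$. The transitions, restricted to well-typed instances, are those of [6], with the evident misprints there corrected:
$$
\begin{array}{ll}
\text{PropApp}&\langle A;\Gamma;K;s;E[\alpha\,P[\Gamma']]\rangle\xrightarrow{\mathsf{app}(\alpha,P)}\langle A;\Gamma,\Gamma';E,K;s;\cdot\rangle\\
\text{PropRet}&\langle A;\Gamma;K;s;P[\Gamma']\rangle\xrightarrow{\mathsf{ret}(P)}\langle A;\Gamma,\Gamma';K;s;\cdot\rangle\\
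\text{OpApp}&\langle A;\Gamma;K;s;\cdot\rangle\xrightarrow{\underline{\mathsf{app}}(i,a)}\langle A\uplus\mathsf{an}(a);\Gamma;K;s;e\rangle\quad\text{if }\Gamma(i)\,a\succ e\\
\text{OpRet}&\langle A;\Gamma;E,K;s;\cdot\rangle\xrightarrow{\underline{\mathsf{ret}}(a)}\langle A\uplus\mathsf{an}(a);\Gamma;K;s;E[a]\rangle\\
\text{Tau}&\langle A;\Gamma;K;s;e\rangle\xrightarrow{\tau}\langle A;\Gamma;K;s';e'\rangle\quad\text{if }\langle s;e\rangle\to\langle s';e'\rangle\\
\text{Response}&C\xrightarrow{\eta}\langle\bot\rangle\quad\text{if }\eta\ne{\downarrow}\\
\text{Term}&\langle A;\Gamma;\cdot;s;\cdot\rangle\xrightarrow{\downarrow}\langle\bot\rangle
\end{array}
$$
Labels other than $\tau$ and $\downarrow$ are *moves*. A transition is *proper* if it is not an instance of Response. The weak transition $\overset{\eta}{\Longrightarrow}$ is a possibly empty sequence of $\tau$-steps when $\eta=\tau$, and otherwise an $\eta$-step between two such sequences.

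**Definition 5 (Weak Bisimulation).** A relation $\mathcal R$ is a *simulation* if $C_1\mathrel{\mathcal R}C_2$ and $C_1\xrightarrow{\eta}C_1'$ imply $C_2\overset{\eta}{\Longrightarrow}C_2'$ for some $C_2'$ with $C_1'\mathrel{\mathcal R}C_2'$. It is a *bisimulation* if its converse is a simulation too. We write $\lesssim$ and $\approx$ for the largest simulation and bisimulation.

**Definition 6 (Complete Traces).** $\mathsf{Tr}(C)$ is the set of sequences of moves along runs from $C$ that end with $\downarrow$.

Such runs are proper, because $\langle\bot\rangle$ never reaches $\downarrow$. We apply $\lesssim$, $\approx$ and $\mathsf{Tr}$ to an expression $\vdash e:T$ through its initial configuration $C_e=\langle\emptyset;\cdot;\cdot;\cdot;e\rangle$.

**Theorem 7 (Soundness and Completeness).** *Let $\vdash e_1:T$ and $\vdash e_2:T$. Then $e_1\approx e_2$ iff $e_1\equiv e_2$. Moreover, $e_1\lesssim e_2$ iff $e_1\le e_2$.*

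The proof is completed at the end of Sec. 6. As in [6], we first pass to traces.

**Lemma 8.** *$C_1\lesssim C_2$ iff $\mathsf{Tr}(C_1)\subseteq\mathsf{Tr}(C_2)$, and $C_1\approx C_2$ iff $\mathsf{Tr}(C_1)=\mathsf{Tr}(C_2)$.*

*Proof.* A simulation matches a run ending in $\downarrow$ by one with the same visible labels. This gives both forward implications.

For the converses, a configuration has at most one proper transition with each label, and if it has a proper $\tau$-step then it has no other proper transition. Hence a proper $\tau$-step preserves $\mathsf{Tr}$, and a proper move $\eta$ from $C$ leads to the trace set $\{t\mid\eta t\in\mathsf{Tr}(C)\}$. For every $C$ and move $\eta$, some weak $\eta$-transition leads to exactly this set: use proper transitions if the set is nonempty, and Response otherwise.

Now let $\mathsf{Tr}(C_1)\subseteq\mathsf{Tr}(C_2)$. We let $C_2$ answer a proper move of $C_1$ as just described, a proper $\tau$-step by standing still, and Response by Response. It can answer Term because the empty trace then lies in $\mathsf{Tr}(C_2)$. Each answer preserves inclusion of trace sets, and each preserves equality. ∎

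## 5 Soundness of $(\approx)$

We first reduce arbitrary contexts to evaluation contexts.

**Lemma 9 (Context Lemma).** *Let $\vdash e_1:T$ and $\vdash e_2:T$. Suppose that $\langle s;E[e_1]\rangle{\Downarrow}$ implies $\langle s;E[e_2]\rangle{\Downarrow}$ whenever these are states of type $\mathsf{unit}$ without abstract names. Then $e_1\le e_2$.*

*Proof.* Let $Q$ be a state of type $\mathsf{unit}$ without abstract names, whose store and expression may contain $\bullet$, regarded as a non-value. We show that $Q[e_1]{\Downarrow}$ implies $Q[e_2]{\Downarrow}$. The induction is lexicographic, on the number of steps $Q[e_1]$ takes and then the number of holes in $Q$.

The state $Q$ is not an error, since $Q[e_1]$ would be one. If its expression is a value, so is that of $Q[e_2]$. If $Q\to Q'$, then $Q[e_k]\to Q'[e_k]$ for $k=1,2$, as the $e_k$ are closed, and the induction hypothesis applies.

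Otherwise $Q=\langle s;E[\bullet]\rangle$. Let $Q'=\langle s;E[e_1]\rangle$, filling this occurrence only. Then $Q'[e_1]=Q[e_1]$ and $Q'$ has fewer holes, so $Q'[e_2]{\Downarrow}$. The assumption lets us replace the $e_1$ in evaluation position by $e_2$, which gives $Q[e_2]{\Downarrow}$. ∎

Next we let two configurations talk to each other. Fix distinct names $\alpha_{i,T}$, one for each index $i$ and function type $T$, and abbreviate them to $\alpha_i$. Let $\bar P$ be $P$ with each hole $[\cdot]_{i,T}$ replaced by $\alpha_{i,T}$, and put
$$\overline{\mathsf{app}(\alpha_i,P)}=\underline{\mathsf{app}}(i,\bar P),\qquad\overline{\mathsf{ret}(P)}=\underline{\mathsf{ret}}(\bar P).$$

**Definition 10 (Dialogue).** Let $\vdash e_0:T$, and let $\langle s_0;E_0[e_0]\rangle$ be a state of type $\mathsf{unit}$ without abstract names. The *dialogue* of $e_0$ with $(s_0,E_0)$ is the maximal sequence of pairs (running, waiting) that starts at $(C_{e_0},\langle\emptyset;\cdot;E_0;s_0;\cdot\rangle)$ and proceeds by
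$$
\begin{array}{ll}
(C,W)\rightsquigarrow(C',W)&\text{if }C\xrightarrow{\tau}C',\\
(C,W)\rightsquigarrow(W',C')&\text{if }C\xrightarrow{p}C'\text{ and }W\xrightarrow{\bar p}W'.
\end{array}
$$
All these transitions are proper, and the holes of the move $p$ are numbered from left to right with the least indices that neither side has used. A pair is *final* if the running expression is a value and both stacks are empty.

**Lemma 11 (Read-back).** *$\langle s_0;E_0[e_0]\rangle{\Downarrow}$ iff the dialogue of $e_0$ with $(s_0,E_0)$ ends in a final pair.*

*Proof.* Interleave two stacks into an evaluation context by the partial operation
$$\cdot\triangleright\cdot=[\cdot],\qquad\qquad(E,L)\triangleright K=(K\triangleright L)[E].\tag{1}$$
Consider a pair of the dialogue, with running side $C=\langle A;\Gamma;K;s;e\rangle$ and waiting side $W=\langle B;\Delta;L;s'';\cdot\rangle$, their locations renamed apart. We maintain two invariants, which hold initially.

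- **(a)** $\Gamma$ and $\Delta$ have disjoint domains. Write $w_i$ for the value that either holds at $i$, and take $\alpha_i$ at the type of $w_i$. Then $A=\{\alpha_i\mid i\in\mathrm{dom}\,\Delta\}$ and $B=\{\alpha_i\mid i\in\mathrm{dom}\,\Gamma\}$, and $w_i$ mentions only names $\alpha_j$ with $j<i$.
- **(b)** $(L\triangleright K)[e]$ is defined and has type $\mathsf{unit}$.

By (a), the equations $\theta(\alpha_i)=w_i\theta$ define a substitution by recursion on $i$. Its values are abstractions without abstract names. The *read-back* of the pair is the state
$$\langle s,s'';(L\triangleright K)[e]\rangle\,\theta .$$
The first pair reads back as $\langle s_0;E_0[e_0]\rangle$, and a final pair reads back as a value.

When $C$ sends a value $v=P[\Gamma']$, the new indices exceed all earlier ones. So the names in $\bar P$ are fresh, (a) is preserved, and $\theta$ is only extended, with $\bar P\theta=v\theta$. By Lemma 4(1), a non-final pair falls under one of three cases.

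*Internal.* If $\langle s;e\rangle$ reduces, the dialogue takes a $\tau$-step and the read-back takes the corresponding reduction step, by Lemma 4(2). Types are preserved, so (b) persists. If $\langle s;e\rangle$ is an error, the dialogue stops and the read-back is an error.

*Return: $e=v$.* Since $L\triangleright K$ is defined and the pair is not final, $L=E,L'$. By (b), $E$ accepts the type of $v$, so $W$ can play $\underline{\mathsf{ret}}(\bar P)$. By (1), the expression in (b) becomes
$$(K\triangleright L')[E[\bar P]]=(L\triangleright K)[\bar P].$$
Thus (b) persists and the read-back is unchanged.

*Call: $e=E[\alpha_i\,v]$.* By (a), $W$ can play $\underline{\mathsf{app}}(i,\bar P)$. It then runs $e'$, where $w_i\,\bar P\succ e'$. By (1), the expression in (b) becomes
$$((E,K)\triangleright L)[e']=(L\triangleright K)[E[e']],$$
so (b) persists. We have $(\alpha_i\,v)\theta=(w_i\,\bar P)\theta$. If $w_i$ is an abstraction, the read-back therefore takes one $\beta$-step. If $w_i=\alpha_j$, the read-back is unchanged, and the next step is a call to $\alpha_j$, with $j<i$.

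Consecutive steps that perform no reduction thus consist of returns, each removing a frame, followed by calls with decreasing indices. There can be only finitely many of them in a row. Hence $\langle s_0;E_0[e_0]\rangle$ reduces forever if the dialogue is infinite, reaches an error if it ends in a non-final pair, and reaches a value if it ends in a final pair. Since reduction is deterministic, the lemma follows. ∎

**Proposition 12 (Soundness).** *Let $\vdash e_1:T$ and $\vdash e_2:T$. If $\mathsf{Tr}(e_1)\subseteq\mathsf{Tr}(e_2)$, then $e_1\le e_2$.*

*Proof.* We check the assumption of Lemma 9. Let $\langle s;E[e_1]\rangle{\Downarrow}$. By Lemma 11, the dialogue of $e_1$ with $(s,E)$ ends in a final pair. Each exchange swaps the two roles and changes the total number of frames by one. That number goes from 1 to 0, so the side of $e_1$ ends waiting, with an empty stack. Its moves therefore form a trace $t\in\mathsf{Tr}(e_1)\subseteq\mathsf{Tr}(e_2)$.

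Keep the run of the context side, and replace the other by a run of $C_{e_2}$ along $t$ to an opponent configuration with empty stack. The two sides are coupled only through their moves, and these have not changed. We thus obtain the dialogue of $e_2$ with $(s,E)$, and it ends in a final pair. By Lemma 11, $\langle s;E[e_2]\rangle{\Downarrow}$. ∎

## 6 Completeness of $(\approx)$

This section proves the following result.

**Proposition 13 (Trace Tests).** *Let $\vdash e_1:T_0$ and $t\in\mathsf{Tr}(e_1)$. There is a context $D_t$ such that, for every $\vdash e:T_0$, we have $\vdash D_t[e]:\mathsf{unit}$ and*
$$\langle\cdot;D_t[e]\rangle{\Downarrow}\quad\text{iff}\quad t\in\mathsf{Tr}(e).$$

**Rounds and interfaces.** Fix $e_1$ and $t$, and an index $j$ not occurring in $t$. Put
$$B_e=\langle\emptyset;\,j\mapsto\lambda\_.e;\,\cdot;\cdot;\cdot\rangle,\qquad t^+=\underline{\mathsf{app}}(j,())\;t.$$
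The first move of $t^+$ takes $B_e$ to $C_e$ with one extra entry, at an index that $t$ never mentions. So $t^+\in\mathsf{Tr}(B_e)$ iff $t\in\mathsf{Tr}(e)$. The trace $t^+$ is a sequence of *rounds* $o\,p$, each an opponent move followed by a proponent move. We let $u$ range over its suffixes made of whole rounds.

The *interface* of $\langle A;\Gamma;K;s;\cdot\rangle$ consists of $A$, the indices of $\Gamma$ with their types, and the list of hole and result types of the frames in $K$. It determines which opponent moves are possible and which indices are fresh. Together with a round $o\,p$, it also determines the next interface. Indeed, $o$ fixes the new names, whether a frame is popped, and the type $T$ of the running expression. Then $p$ lists the new indices with their types and, if it calls $\alpha$, pushes a frame from the result type of $\alpha$ to $T$.

Let $I_u$ be the interface that the run of $B_{e_1}$ along $t^+$ has when $u$ remains. By the description just given, all types in these interfaces are subexpressions of $\mathsf{unit}\to T_0$.

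**Stubs.** The *ports* $q$ are the names in $t$, together with one *return port* $r_{T\to U}$ of type $T\to U$ for each pair $T,U$ of subexpressions of $\mathsf{unit}\to T_0$. There are finitely many ports. Each has a fresh location $l_q$ of its own type, and a stub
$$\hat q=\lambda y.\ \mathsf{let}\ g={!l_q}\ \mathsf{in}\ (l_q:=\mathsf{off};\ g\,y).$$
The store $s_{\mathsf{off}}$ maps every $l_q$ to $\mathsf{off}$. We write $\chi^\circ$ for $\chi$ with every name $\alpha$ replaced by $\hat\alpha$. A stack becomes an evaluation context by placing a return stub around each frame:
$$\lceil\cdot\rceil=[\cdot]_{\mathsf{unit}},\qquad\qquad\lceil E,K\rceil=\lceil K\rceil[\hat r\,E^\circ].\tag{2}$$
Here and below, $r$ stands for the unique return port that makes the phrase well typed.

**Tests.** Take a variable $x_i$ for each index, and write $e\{\Gamma\}$ for the substitution of $\Gamma(i)$ for each $x_i$. Pattern-matching abstraction is defined, with $y,\vec y$ fresh, by
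$$
\begin{array}{rcl}
\lambda[\cdot]_i.e&=&\lambda x_i.e\\
\lambda c.e&=&\lambda y.\ \mathsf{if}\ y=c\ \mathsf{then}\ e\ \mathsf{else}\ \mathsf{off}\,()\\
\lambda(P_1,\dots,P_n).e&=&\lambda y.\ \mathsf{let}\,(\vec y)=y\ \mathsf{in}\ (\lambda P_1.\cdots\lambda P_n.e)\,y_1\cdots y_n.
\end{array}
$$
(Equality on $\mathsf{bool}$ and $\mathsf{unit}$ is definable.) Without touching the store, $(\lambda P.e)\,v$ reduces to $e\{\Gamma'\}$ if $v=P[\Gamma']$, and diverges if $v$ has no such form.

The test for a round prepares for the reply $p$ and then plays $o$:
$$
\boxed{\begin{array}{c}
\mathsf{test}(\varepsilon)=()\qquad\qquad
\mathsf{test}(o\,p\,u)=\ l_q:=(\lambda P.\,\mathsf{test}(u));\ \mathsf{play}(o)\\[1mm]
\mathsf{play}(\underline{\mathsf{ret}}(a))=a^\circ\qquad\qquad
\mathsf{play}(\underline{\mathsf{app}}(i,a))=\hat r\,(x_i\,a^\circ)
\end{array}}
$$
Here $q=\alpha$ if $p=\mathsf{app}(\alpha,P)$, and $q=r$ if $p=\mathsf{ret}(P)$.

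We type $\mathsf{test}(u)$ at the hole type of the top frame in $I_u$, or at $\mathsf{unit}$ if there is none. This fixes the return ports. The definition is well typed, because $I_\varepsilon$ has no frames, an opponent return has the hole type of the top frame, and a call to $\alpha$ pushes a frame whose hole type is the result type of $\alpha$. The free variables of $\mathsf{test}(u)$ are among the $x_i$ with $i$ in $I_u$.

**Lemma 14.** *Let $C=\langle A;\Gamma;K;s;\cdot\rangle$ be any configuration with interface $I_u$, and put*
$$S(C,u)=\langle\, s^\circ,s_{\mathsf{off}};\ \lceil K\rceil[\mathsf{test}(u)\{\Gamma^\circ\}]\,\rangle.$$
*Then $S(C,u){\Downarrow}$ iff $u\in\mathsf{Tr}(C)$.*

*Proof.* By induction on $u$. If $u=\varepsilon$, then $K$ is empty and both sides hold.

Let $u=o\,p\,u'$, where $p$ has port $q$ and pattern $P$, and put $h=(\lambda P.\mathsf{test}(u'))\{\Gamma^\circ\}$. Having interface $I_u$, the configuration $C$ has a unique proper transition $C\xrightarrow{o}\langle A';\Gamma;K';s;e\rangle$. Then
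$$S(C,u)\ \to^*\ \langle\, s^\circ,s_{\mathsf{off}}[l_q\mapsto h];\ \lceil K'\rceil[\hat r\,e^\circ]\,\rangle.\tag{3}$$
If $o$ is a return, this holds by (2), since $K=E,K'$ and $e=E[a]$. If $o$ is a call, it holds because $K'=K$ and $\Gamma(i)^\circ\,a^\circ$ equals $e^\circ$ or $\beta$-reduces to it.

By Lemma 4(2), the state reached in (3) follows the reduction of $\langle s;e\rangle$ and leaves the port cells unchanged. If that reduction is infinite or ends in an error, both sides of the lemma fail. Otherwise it ends in one of two ways:

- in $\langle s';v\rangle$, and we put $q'=r$ and $K''=K'$;
- in $\langle s';F[\alpha\,v]\rangle$, and we put $q'=\alpha$ and $K''=F,K'$.

In both cases, by (2), the test has reached
$$\langle\, s'^\circ,s_{\mathsf{off}}[l_q\mapsto h];\ \lceil K''\rceil[\widehat{q'}\,v^\circ]\,\rangle.$$
The indices of $P$ are fresh for $\Gamma$, so $p$ is now available as a proper transition exactly when $q'=q$ and $v=P[\Gamma']$ for some $\Gamma'$.

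If $q'\ne q$, the stub calls $\mathsf{off}$. If $q'=q$ but $v$ does not match $P$, then neither does $v^\circ$, and $h\,v^\circ$ diverges. In these cases both sides fail.

In the remaining case, $p$ leads to $C'=\langle A';\Gamma,\Gamma';K'';s';\cdot\rangle$, which has interface $I_{u'}$. By determinacy, $u\in\mathsf{Tr}(C)$ iff $u'\in\mathsf{Tr}(C')$. Meanwhile the stub restores $s_{\mathsf{off}}$ and calls $h$, which binds $\Gamma'^\circ$, so the test reaches $S(C',u')$. The induction hypothesis concludes the proof. ∎

*Proof of Proposition 13.* With $q_1,\dots,q_m$ listing the ports, take
$$D_t=\mathsf{ref}\ l_{q_1}=\mathsf{off}\ \mathsf{in}\ \cdots\ \mathsf{ref}\ l_{q_m}=\mathsf{off}\ \mathsf{in}\ \mathsf{let}\ x_j=\lambda\_.\bullet\ \mathsf{in}\ \mathsf{test}(t^+).$$
Then $\langle\cdot;D_t[e]\rangle\to^*S(B_e,t^+)$, and $B_e$ has interface $I_{t^+}$. By Lemma 14, this state terminates iff $t^+\in\mathsf{Tr}(B_e)$, that is, iff $t\in\mathsf{Tr}(e)$. ∎

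*Proof of Theorem 7.* Let $e_1\le e_2$ and $t\in\mathsf{Tr}(e_1)$. By Proposition 13, $D_t[e_1]$ terminates. Hence $D_t[e_2]$ terminates, and so $t\in\mathsf{Tr}(e_2)$. Together with Proposition 12, this gives
$$e_1\le e_2\quad\text{iff}\quad\mathsf{Tr}(e_1)\subseteq\mathsf{Tr}(e_2).$$
Therefore $e_1\equiv e_2$ iff $\mathsf{Tr}(e_1)=\mathsf{Tr}(e_2)$. Lemma 8 turns these into the two claims. ∎

## 7 Comparison with Existing Proofs

The direct soundness proof in [6, App. C–E] shows that bisimilarity is a congruence. It develops compatible functions and the companion, and then folds frames and names into a pair of related configurations one at a time. This requires a case analysis of how a redex can straddle a fold, and of how the other configuration responds. Lemma 11 reads back all frames and names at once and concerns a single program, so neither analysis arises.

The completeness proof in [6, App. F] extends a context by one move by rewriting its functions and its stack with guards. It then needs auxiliary bisimulations to show that spent guards and added indirections are harmless. Our stubs and frames are never rewritten. After each round the port cells again form exactly $s_{\mathsf{off}}$, so the induction hypothesis applies to the very state that has been reached.

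The proofs in operational game semantics [3,4] treat richer languages, which accounts for part of their length. They introduce a composite transition system and relate it both to reduction and to pairs of traces. For completeness they determine the traces of a constructed context, and pass through the composition theorem again to obtain termination. Here the composite system consists of two symmetric rules over the existing LTS and is used only for soundness. Completeness needs neither composition nor the traces of a context. The test also stores no table of received functions or continuations: functions are held in the variables $x_i$, and continuations stay on the evaluation stack.

## 8 Conclusion

Full abstraction of symbolic environmental bisimilarity for closed $\lambda^{\mathsf{imp}}$ expressions follows from determinacy (Lemma 8), a context lemma (Lemma 9), a read-back (Lemma 11) and one induction on traces (Lemma 14). Higher-order cells and integer equality are needed only to build the tests. As in [6], locations are not values. We have not treated the exchange of locations, nor the up-to techniques and symbolic constants that [6] builds on top of the theorem.
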